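# Layer-Query Complexity of Inplace Distillation in Slimmable Quantum Neural Networks: Almost Linear for Fidelity, Superlinear for Logits

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A depth-slimmable quantum neural network has an exit after each of its $L$ layers. Yun *et al.* train it with inplace fidelity distillation (IPFD), which compares each exit's state with the final state. Inplace knowledge distillation (IPKD) compares predictions instead. We ask how cheaply these terms can be evaluated. The layers are noiseless black boxes that may be controlled, inverted, and addressed in superposition, and only calls to them are counted. At constant accuracy, all $L$ IPFD terms can be estimated with $L^{1+o(1)}$ calls, for any number of qubits. The exponent is optimal and improves on the $\tilde O(L^{3/2})$ calls of existing methods. In contrast, the $L$ IPKD terms require $\Omega(L^{4/3})$ calls in the worst case, on $O(L^{2/3})$ qubits. So do the fidelities between consecutive depths. The table of all inter-depth fidelities requires $\Omega(L^{4/3})$ calls already on $O(\log L)$ qubits. The results concern the values of the regularizers and not their gradients.

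***Index Terms*—** Quantum Machine Learning, Slimmable Networks, Fidelity Distillation, Shadow Tomography, Query Complexity

## I. Introduction

### A. Background and Motivation

In the quantum federated learning scheme of Yun *et al.* [1], the channel decides how many layers reach the server. Every prefix of the circuit must therefore be a usable model. To achieve this, [1] penalizes the infidelity between each intermediate state and the final state. This IPFD penalty replaces the IPKD penalty of classical slimmable networks [2], on the ground that fidelity is bounded while the Kullback–Leibler divergence is not.

A classical network exposes all its exits in one forward pass. Reading a quantum exit, however, disturbs the state that later exits need. The local training of [1] runs each sub-model separately, which takes $\Theta(L^2)$ layer applications. Methods for estimating many observables [3], [4] reduce this to $\tilde O(L^{3/2})$. We study how much further it can be reduced, and find that the answer depends on the regularizer.

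### B. Algorithm Design Concept

Our algorithm has two parts. The first uses the fact that all IPFD terms share one teacher state. Within any interval of depths, the overlaps with the teacher can be predicted from a few depths in that interval. Refining the interval then needs only its own layers, together with copies of the teacher.

Each copy costs $L$ calls, so the second part lets all intervals share a few copies. It estimates a random sample of the required tests and turns the estimates into energy penalties. Energy conservation keeps the sampled values from drifting while further tests are read. By symmetry, a typical unsampled value does not drift either.

### C. Contributions

All statements are in the black-box model of Sec. III, at constant accuracy.

- All IPFD terms can be estimated with $L\cdot2^{O(\sqrt{\log L})}$ calls, and $\Omega(L)$ calls are necessary (Theorem 1).
- The logits of all exits, the IPKD terms, and the fidelities between consecutive depths each need $\Omega(L^{4/3})$ calls on $O(L^{2/3})$ qubits (Theorem 2). Thus IPFD is polynomially cheaper than IPKD in the worst case.
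- Comparing all pairs of depths needs $\Omega(L^{4/3})$ calls on $O(\log L)$ qubits, even if each fidelity is either $1$ or at most $1/L$ (Theorem 3).

### D. Organization

Sec. II reviews earlier work, and Sec. III fixes the model. Sec. IV gives the algorithms, Sec. V states the bounds, and Sec. VI concludes. All proofs are in the Appendix.

## II. Related Work

### A. Estimating Observables along a Circuit

The closest work is that of Huggins *et al.* [3], who estimate $L$ quantities along an evolution with $\tilde O(\sqrt L/\epsilon)$ passes. Sinha's weak measurements [4] also need $\tilde O(\sqrt L)$ passes at constant accuracy. Applied to swap tests, either method gives the IPFD terms in $\tilde O(L^{3/2})$ calls. The lower bound in [3] counts state preparations and requires $\epsilon<1/(3\sqrt L)$.

Abbas *et al.* [5] obtain gradients with almost linearly many quantum operations. Their method simulates the circuit on an exponentially large classical hypothesis, so it does not apply to black-box layers.

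### B. Shadow Tomography

Shadow tomography [6] estimates many observables from few copies. For known observables, polylogarithmically many copies suffice in every dimension [7]; see also [8]. Polynomial-time shadow tomography is the subject of [9]. Our application needs black-box observables and an almost linear number of uses of them. We prove that version directly, and claim no priority for efficient shadow tomography as such.

### C. Techniques from Earlier Work

Lemma 1 combines energy penalties against errors [10], leave-one-out symmetry [11], and a mutual-information generalization bound [12]. Lemma 2 follows the hashing strategy of sparse recovery [13]. Lemma 3 is a version of the threshold search of Bădescu and O'Donnell [14], swept along a circuit as in [5], and is reproved for completeness. Algorithm 2 uses the perceptron argument [15].

Our hard instances use conversions between random states, as in Zhandry's work [16]. The proof of Theorem 3 adapts the adversary arguments of Ambainis [17] and Belovs [18].

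## III. Architecture and Cost Model

**Slimmable architecture.** Let $U_1,\dots,U_L$ be unknown unitaries, with $L\ge2$ and the data encoder absorbed into $U_1$. Put $V_l=U_l\cdots U_1$ and $\psi_l=V_l|0\rangle$. Given class observables $M_c$, exit $l$ predicts $p^l_c\propto\exp(2\langle\psi_l|M_c|\psi_l\rangle)$, where the factor $2$ is the value used in [1]. With $\mathcal F(\psi,\psi')=|\langle\psi|\psi'\rangle|^2$, the two regularizers have the terms

$$\mathcal L^l_{FD}=1-\mathcal F(\psi_L,\psi_l),\qquad \mathcal L^l_{KD}=D_{KL}(p^L\|p^l).$$

**Layer calls.** One *call* applies

$$\mathcal O=\sum_{l=1}^L\sum_{s\in\{0,\pm1\}}|l,s\rangle\langle l,s|\otimes U_l^{\,s}.$$

All other gates and ancillas are free, as usual in query complexity. If the layers share one gate layout, a call corresponds to running that layout with angles from a coherent table lookup. Our algorithm needs this superposition access, and our lower bounds allow it.

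**Tests.** A family of *tests* on a pure state $\varphi$ consists of projectors $P_1,\dots,P_M$, $M\geq 2$, with values $a_i=\langle\varphi|P_i|\varphi\rangle$. A *selection* is one controlled application of $\sum_i|i\rangle\langle i|\otimes(2P_i-I)$. A circuit that accepts or rejects defines a test once its measurements are deferred and its ancillas are included in $\varphi$. If each such circuit makes at most $c$ calls, a selection costs at most $2c$ calls.

## IV. Inplace Evaluation of Fidelity Distillation

### A. Guarded Batch Estimation

Let $R=\lceil\sqrt{\log_2M}\rceil$ and $g=2^R$. Fix an integer $K\ge2$ and put $\kappa=1/K$. Let $\bar P_i$ be the average of $P_i$ over $K^2$ copies of $\varphi$. The procedure $\mathrm{Est}_r$ receives a list of $N_r=K^7g^r$ indices. For each, it returns a multiple of $\kappa$ in $[0,1]$. The base procedure $\mathrm{Est}_0$ measures each $\bar P_i$ on fresh copies and rounds.

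> **Algorithm 1: $\mathrm{Est}_{r+1}$**
>
> 1. Draw $N_r$ independent uniform indices and run $\mathrm{Est}_r$ on them. Shuffle the resulting pairs $(j_u,\hat a_u)$ uniformly. The first $m=K^2g^r$ pairs are the *guards*.
> 2. Cut the input list into batches of size $b=g^r$. For a batch $i_1,\dots,i_b$, attach $b$ pointer qubits with Pauli operators $X_v,Y_v$, and define
> $$H=\sum_{u=1}^m(\bar P_{j_u}-\hat a_u)^2+\frac12\sum_{v=1}^b\bar P_{i_v}\otimes Y_v. \tag{1}$$
> 3. Apply $e^{-iH}$, to within error $\kappa$, to $\varphi^{\otimes K^2}\otimes|0\rangle^{\otimes b}$. Measure every $X_v$. Repeat $K^2$ times with fresh copies.
> 4. For each $v$, clip the sample mean to $[0,\sin1]$, take its arcsine, and round.

### B. Refinement over Depth Intervals

Define unit vectors $v_l=V_l^\dagger\psi_L$. They satisfy

$$\langle v_l|v_L\rangle=\langle\psi_L|\psi_l\rangle,\qquad \langle v_l|v_j\rangle=\langle\psi_L|V_lV_j^\dagger|\psi_L\rangle, \tag{2}$$

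and $V_lV_j^\dagger$ costs only $|l-j|$ calls.

Now take $R=\lceil\sqrt{\log_2L}\rceil$, $g=2^R$ and $\tau_r=4^{r-R}\epsilon/3$. At level $r$, cut $[1,L]$ into consecutive intervals of length $g^{R-r}$, the last possibly shorter. Each interval $I$ stores the coefficients of a vector $w_I=\sum_{j\in I}c^I_jv_j$. The root has $w_{[1,L]}=v_L$.

> **Algorithm 2: All IPFD terms**
>
> For $r=0,\dots,R-1$, process all level-$(r+1)$ intervals $J$ in lockstep. Let $I$ be the parent of $J$, and start from $w_J=0$.
>
> 1. For $l\in J$ and $\omega\in\{\pm1,\pm i\}$, let $f(l,\omega)=\operatorname{Re}\langle\omega v_l|w_I-w_J\rangle$.
> 2. Either certify that $\max f\le3\tau_r$, or find a pair with $f(l,\omega)\ge2\tau_r$. Appendix D implements this step.
> 3. In the first case, $J$ is finished. In the second, add $\tau_r\omega v_l$ to $w_J$ and repeat.
>
> At a leaf, $w_{\{l\}}=cv_l$. Output $\min(1,|c|^2)$ as the estimate of $\mathcal F(\psi_L,\psi_l)$.

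## V. Complexity Analysis

### A. Upper Bound

**Lemma 1 (Mean-Square Estimation).** *For $\eta\in(0,1)$, any $M$ tests can be estimated with $\mathbb E\frac1M\sum_i(\hat a_i-a_i)^2\le\eta^2$ using $\Lambda$ copies of $\varphi$ and $M\Lambda$ selections, where $\Lambda=2^{O(\sqrt{\log M})}\eta^{-O(1)}$.*

**Lemma 2 (Simultaneous Estimation).** *Fix a constant $\epsilon_0>0$. With probability at least $1-\delta$, all $M$ tests can be estimated to within $\epsilon_0$ using $\Lambda$ copies and $M\Lambda$ selections, where $\Lambda=2^{O(\sqrt{\log M})}\log(2/\delta)$.*

**Lemma 3 (One-Sweep Threshold Test).** *Let $\Xi_1,\dots,\Xi_m$ be pure states, each obtained from the previous one by one call. Let $p_l$ be the expectation of a known projector in $\Xi_l$. For $\theta\in\mathbb R$, $\gamma>0$ and $n\ge\gamma^{-2}\ln^2(16m)$, there is a circuit on $n$ copies of $\Xi_1$, making at most $nm$ calls, whose acceptance probability is*

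- *at least $1/60$ if $\max_lp_l\ge\theta$;*
- *at most $1/120$ if $\max_lp_l\le\theta-\gamma$.*

**Theorem 1 (Cost of IPFD).** *In the model of Sec. III, for any number of qubits and $\epsilon\in(0,1/3]$, Algorithm 2 estimates all $\mathcal L^l_{FD}$ to within $\epsilon$, with probability at least $2/3$, using*

$$L\cdot2^{O(\sqrt{\log L})}\,\epsilon^{-6}\log(1/\epsilon)$$

*calls. Every algorithm for this task needs $\Omega(L)$ calls in the worst case.*

### B. Lower Bounds

The hard circuits use states that are difficult to forge. Let $d$ be the least power of two with $d\ge64L^4$. A *tag* is a state $\chi(z)=d^{-1/2}\sum_xz_x|x\rangle$, where $z$ is uniform on the torus $\mathbb T^d$.

A *tagged circuit* is a random circuit built from at most $L$ independent tags $z_c$, with fixed *heights* $h_c\in[0,L]$, and from further randomness independent of the tags. Each layer is either a fixed unitary, or acts by a fixed $2\times2$ unitary $u$ on two orthonormal vectors $\xi_1,\xi_2$ and as the identity on their complement. We require the following.

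- Each $\xi_\alpha$ is either $|0\rangle$, of height $0$, or a tag tensored with a unit vector that does not depend on the tags. In the second case it has the height of its tag.
- The heights satisfy $|u_{12}|\,|h(\xi_1)-h(\xi_2)|\le2$.

Let $\Phi_t$ be an algorithm's purified state after $t$ calls. We regard it as a vector-valued function of the circuit's randomness, with the $L^2$ norm. Let $\mathsf E_c$ denote averaging over $z_c$.

**Lemma 4 (Few Tags Can Be Held).** *For a tagged circuit and $t\le L^2$,*

$$\sum_ch_c\|(1-\mathsf E_c)\Phi_t\|^2\le3t.$$

**Theorem 2 (Cost of IPKD).** *Take two classes, with $M_1,M_2$ the Pauli $Z$ operators of two qubits. Estimating any one of the following lists to within $1/20$ requires $\Omega(L^{4/3})$ calls in the worst case over circuits on $O(L^{2/3})$ qubits:*

1. *the exit values $\langle\psi_l|M_1|\psi_l\rangle$;*
2. *the terms $\mathcal L^l_{KD}$;*
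3. *the fidelities $\mathcal F(\psi_{l+1},\psi_l)$.*

*This holds even if each entry need only be correct with probability $2/3$ individually.*

**Theorem 3 (Cost of All Pairs).** *Estimating all $\mathcal F(\psi_l,\psi_{l'})$ to within $1/3$, with probability at least $2/3$, requires $\Omega(L^{4/3})$ calls in the worst case over circuits on $4\log_2L+O(1)$ qubits. This holds under the promise that each fidelity is $1$ or at most $1/L$.*

These theorems have three consequences for the design in [1].

1. *Choice of regularizer:* IPFD has a polynomial advantage over IPKD in worst-case evaluation cost.
2. *Choice of teacher:* The advantage depends on a common teacher. If each depth is distilled from the next one, almost linear evaluation is impossible.
3. *Pairwise comparisons:* The two-copy comparison of all pairs of depths considered in [1] cannot yield all their fidelities at almost linear cost, even at logarithmic width.

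## VI. Conclusions

At constant accuracy, the IPFD terms can be evaluated at a query cost of $L^{o(1)}$ forward passes. IPKD and two natural variants of IPFD need $\Omega(L^{1/3})$ passes.

We have not shown that the exponent $4/3$ is tight. The known upper bounds are $\tilde O(L^{3/2})$ for Theorem 2, from [3], and $\tilde O(L^2)$ for Theorem 3, from applying [7] to swap tests on $\bigotimes_l\psi_l$. Our algorithm has large overheads and is not meant for the three-layer experiments of [1]. Our hard layers are general unitaries, rather than single layers of controlled gates. We leave open whether Theorem 1 holds without superposition over the layer index.

## Appendix

We repeatedly use Duhamel's inequality for Hermitian $H,H'$:

$$\|(e^{-iHt}-e^{-iH't})\phi\|\le\int_0^t\|(H-H')e^{-iH's}\phi\|\,ds. \tag{3}$$

### A. Proof of Lemma 1

We show by induction that, on a list of independent uniform indices, $\mathrm{Est}_r$ has expected mean squared error at most $\eta_r^2$, where $\eta_r=19^r\kappa$. For $r=0$, sampling and rounding each contribute at most $\kappa/2$ in root mean square (rms).

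For the inductive step, it suffices by symmetry to treat the index $i_1$ of one batch. Let $H_0$ be (1) without the term of pointer $1$. Let $\phi_0$ be the initial state without that pointer, and put $\phi_t=e^{-iH_0t}\phi_0$. Define

$$D(i)=\int_0^1\|(\bar P_i-a_i)\phi_t\|^2\,dt\in[0,1].$$

The function $D$ is determined by the guards $\mathcal G$ and by $i_2,\dots,i_b$.

*Replacing $i_1$ by a spare guard.* After shuffling, the pairs $(j_u,\hat a_u)$ are exchangeable, and the $j_u$ are still independent and uniform. Each $\hat a_u$ takes at most $K+1$ values. Hence

$$(N_r-m)\,I(j_{m+1};\mathcal G)\le I(j_{m+1},\dots,j_{N_r};\mathcal G)\le m\ln(K+1).$$

Since $N_r=K^5m$, we get $I(j_{m+1};\mathcal G)\le2\kappa^4$. By Pinsker's inequality, $(\mathcal G,j_{m+1})$ and $(\mathcal G,i_1)$ are within $\kappa^2$ in total variation. Both are independent of $i_2,\dots,i_b$, so

$$\mathbb ED(i_1)\le\mathbb ED(j_{m+1})+\kappa^2. \tag{4}$$

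*Conservation of energy.* Put $W_u=\bar P_{j_u}-\hat a_u$, so that $\|W_u\|\le1$. Let $\phi_t^*$ evolve from $\phi_0$ under $H_0+W_{m+1}^2$. The pointer terms have initial energy $0$ and total norm at most $b/2$. Therefore

$$\sum_{u=1}^{m+1}\|W_u\phi_t^*\|^2\le\sum_{u=1}^{m+1}\|W_u\phi_0\|^2+\frac b2\le\sum_{u=1}^{m+1}\Big[(\hat a_u-a_{j_u})^2+\frac{\kappa^2}4\Big]+\frac b2.$$

This Hamiltonian is symmetric in the $m+1$ exchangeable pairs, and $b=\kappa^2m$. Thus, for every $t$,

$$\mathbb E\|W_{m+1}\phi_t^*\|^2\le\zeta^2:=\eta_r^2+\kappa^2.$$

*Removing the spare guard.* For $t\le 1$, (3) gives $\|\phi_t-\phi_t^*\|\le\int_0^1\|W_{m+1}\phi_s^*\|ds$. Moreover,

$$\|(\bar P_{j_{m+1}}-a_{j_{m+1}})\phi_t\|\le\|\phi_t-\phi_t^*\|+\|W_{m+1}\phi_t^*\|+|\hat a_{m+1}-a_{j_{m+1}}|.$$

Each term on the right has rms at most $\zeta$. With (4), this gives $\mathbb ED(i_1)\le9\eta_r^2+10\kappa^2$.

*Reading the pointer.* Compare $H$ with $H_0+a_{i_1}Y_1/2$, under which the final mean of $X_1$ is $\sin a_{i_1}$. By (3), the final states differ by at most $\frac12\sqrt{D(i_1)}$. The means of $X_1$ then differ by at most $\sqrt{D(i_1)}$. Simulation adds $2\kappa$, and sampling adds $\kappa$ in rms. The arcsine is $2$-Lipschitz on $[0,\sin1]$. The final rms error is therefore at most

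$$2\Big(\sqrt{9\eta_r^2+10\kappa^2}+3\kappa\Big)+\frac\kappa2\le6\eta_r+13\kappa\le\eta_{r+1}.$$

*Covering all indices.* Run $\mathrm{Est}_R$ on $N_R\ge K^7M$ uniform indices. For each $i$, average the estimates of its occurrences, or return $0$ if there are none. By Chebyshev's inequality, $i$ occurs at least $N_R/(2M)$ times, except with probability at most $4\kappa^2$. By convexity, the expected mean squared error over all $M$ tests is at most $2\eta_R^2+4\kappa^2$. This is at most $\eta^2$ for $K=\lceil3\cdot19^R/\eta\rceil$.

*Cost.* The operator (1) is a linear combination of unitaries with total weight at most $m+b$. Each unitary uses at most two reflections $2P_i-I$. Two selections therefore block-encode $H/(m+b)$. By [19], a block encoding of $H/\alpha$ yields $e^{-iH}$ to error $\kappa$ with $O(\alpha+\log(1/\kappa))$ uses.

Level $r+1$ makes one recursive call and has $K^7g$ batches. Apart from the recursive call, it uses $K^{11}g$ copies and $O(K^{11}g^{r+1})$ selections. Summing over levels and using $g^R\le4^RM$ proves the lemma. ∎

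### B. Proof of Lemma 2

Let $\rho=\lfloor\log_2M\rfloor+1$, $\tau=\epsilon_0/(\rho+1)$ and $C=12\rho$. Call $i$ *$r$-bad* if its current estimate has error above $(r+1)\tau$. Start with all estimates zero. We maintain that at most $n_r=M2^{-r}$ indices are $r$-bad before round $r$, for $r=0,\dots,\rho-1$.

In round $r$, split the indices at random into $h=\lceil Cn_r\rceil$ buckets of nearly equal size, some possibly empty. Two given indices share a bucket with probability at most $1/h$.

For each bucket and each of the $\rho$ binary digit positions, define a test on $k=O(\tau^{-2}\log M)$ copies. It runs through the indices $i$ in the bucket whose digit is $1$. For each, it measures the projector onto $|\bar P_i-\hat a_i|>(r+\frac32)\tau$, where $\bar P_i$ now averages over $k$ copies. It accepts if any of these events occurs. This takes $O(k\lceil M/h\rceil)$ selections.

Suppose a bucket has exactly one $r$-bad index $i$, and $i$ is also $(r+1)$-bad. By Hoeffding's inequality, each projector has a predetermined outcome on $\varphi^{\otimes k}$, up to amplitude $\sqrt2e^{-k\tau^2/4}$. These amplitudes add at most linearly along the sequence. For a large enough constant in $k$, each test value is within $1/4$ of the corresponding digit of $i$.

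Estimate all these tests by Lemma 1 with parameter $\eta$, and round to obtain at most one candidate index per bucket. Apply Lemma 1 again to the candidates and overwrite their estimates. An index can now be $(r+1)$-bad for only three reasons.

- It was $r$-bad and shared its bucket with another such index. The expected number is at most $n_r^2/h\le n_r/C$.
- One of its digits was misread. The expected number is at most $16\eta^2h\rho$.
- It was re-estimated with error above $\tau$. The expected number is at most $\eta^2h/\tau^2$.

Since $h\le2Cn_r$, some $\eta=1/\operatorname{polylog}M$ makes the total at most $2n_r/C$. By Markov's inequality, the round fails to maintain the invariant with probability at most $4/C$.

All rounds thus succeed with probability at least $2/3$. Then $n_\rho<1$, so every error is at most $\epsilon_0$. Each round uses $2^{O(\sqrt{\log M})}$ copies and $M2^{O(\sqrt{\log M})}$ selections. Coordinatewise medians of $O(\log(2/\delta))$ runs complete the proof. ∎

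### C. Proof of Lemma 3

Move the $n$ copies through $\Xi_1,\dots,\Xi_m$. Let $N$ count the copies that satisfy the projector, and put

$$e(N)=\tfrac1{30}\min\{1,\exp((N-n\theta)/\sqrt n)\}.$$

At each position, continue with Kraus operator $1-e(N)$, and otherwise accept.

Pull these operators back to the first position and call them $1-E_l$. Put $\Psi=\Xi_1^{\otimes n}$. In this state, $N$ at position $l$ is binomial with mean $np_l$. The function $\ln e(\cdot)$ is $n^{-1/2}$-Lipschitz. Hoeffding's lemma and Jensen's inequality give, respectively,

$$\|E_l\Psi\|^2\le2\exp(\tfrac12)\,e(np_l)^2,\qquad\langle\Psi|E_l|\Psi\rangle\ge\exp(-\tfrac12)\,e(np_l). \tag{5}$$

In particular, $\|E_l\Psi\|\le3\langle\Psi|E_l|\Psi\rangle$.

Let $\Psi_l=(1-E_l)\cdots(1-E_1)\Psi$, $\sigma_l=\sum_{j\le l}\|E_j\Psi\|$ and $\mu_l=\sum_{j\le l}\langle\Psi|E_j|\Psi\rangle$. Telescoping gives $\|\Psi_l-\Psi\|\le\sigma_l$. It also gives

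$$\operatorname{Re}\langle\Psi|\Psi_l\rangle\le1-\mu_l+\sum_{j\le l}\|E_j\Psi\|\sigma_{j-1}\le1-\mu_l+\sigma_l^2/2.$$

Hence $\|\Psi_l\|^2\le1-2\mu_l+2\sigma_l^2\le1-2\mu_l+18\mu_l^2$.

If some $p_l\ge\theta$, then $\mu_m\ge1/60$ by (5). At the first $l$ with $\mu_l\ge1/60$, we have $\mu_l\le1/20$. The acceptance probability is then at least $2\mu_l-18\mu_l^2\ge1/60$.

If all $p_l\le\theta-\gamma$, the acceptance probability is at most $2\sigma_m\le\frac{4m}{30}\exp(-\gamma\sqrt n)\le1/120$. ∎

### D. Completing the Proof of Theorem 1

*Correctness.* Assume that step 2 of Algorithm 2 always succeeds. We claim that every level-$r$ interval $I$ satisfies $\|c^I\|_1\le1/\tau_0$ and

$$\operatorname{Re}\langle\omega v_l|v_L-w_I\rangle\le\tau_r\qquad(l\in I,\ \omega\in\{\pm1,\pm i\}). \tag{6}$$

The root satisfies both conditions. When a child $J$ is updated, (6) with $-\omega$ and $f\ge2\tau_r$ give $\operatorname{Re}\langle\omega v_l|v_L-w_J\rangle\ge\tau_r$. The update therefore lowers $\|v_L-w_J\|^2$ by at least $\tau_r^2$. This quantity starts at $1$, so there are at most $\tau_r^{-2}$ updates and $\|c^J\|_1\le1/\tau_r$.

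When $J$ finishes, (6) holds for it with $4\tau_r=\tau_{r+1}$. At a leaf, (2) and (6) give $|c-\langle\psi_L|\psi_l\rangle|\le\sqrt2\epsilon/3$. The fidelity error is at most twice this, which is below $\epsilon$.

*Tests for step 2.* Write $w_I-w_J=\sum_{j\in I}c_jv_j$ and $C=\|c\|_1\le2/\tau_0$. If $C=0$, then $f=0$ and $J$ is finished. Otherwise fix $\omega$ and define

$$\Xi_l=\sum_{j:c_j\ne0}\sqrt{\frac{|c_j|}{2C}}\,|j\rangle\Big(|0\rangle|\psi_L\rangle+\bar\omega\frac{c_j}{|c_j|}|1\rangle V_lV_j^\dagger|\psi_L\rangle\Big).$$

By (2), its middle qubit is found in $|+\rangle$ with probability $\frac12+f(l,\omega)/(2C)$. For $l\in I$, preparing $\Xi_l$ from $\psi_L$ takes at most $|I|$ calls. One more call gives $\Xi_{l+1}$.

Let $\gamma=\tau_r/(R^2+1)$. For any subinterval of $J$ and any $\theta$, Lemma 3 gives a test that separates $\max_lf\ge\theta$ from $\max_lf\le\theta-\gamma$. It uses $n=\tau_0^{-4}\operatorname{polylog}L$ copies of $\psi_L$ and $O(n|I|)$ calls.

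Estimate its value to within $1/300$, and answer yes if the estimate is at least $1/80$. A yes implies $\max_lf>\theta-\gamma$. A no implies $\max_lf<\theta$.

First test $J$ with $\theta=3\tau_r$ for each $\omega$. Four answers of no certify $\max f\le3\tau_r$. Otherwise we hold an interval whose maximum exceeds a known value $\theta'$, and we test its left half with threshold $\theta'$. After a yes we keep that half and lower $\theta'$ by $\gamma$. After a no we keep the right half. At most $R^2$ halvings leave one $l$ with $f(l,\omega)\ge2\tau_r$.

*Cost.* At each step, the tests of all intervals act on the same state $\varphi=\psi_L^{\otimes n}\otimes|0\rangle$. A copy of $\varphi$ costs $nL$ calls. There are at most $g^{r+1}$ tests, and a selection costs $O(ng^{R-r})$ calls. Since $g^R\le4^RL$, Lemma 2 answers them all with $2^{O(R)}nL\log(2/\delta)$ calls.

There are $S=O(R^3\tau_0^{-2})$ steps in total. Taking $\delta=1/(3S)$ and substituting $\tau_0=4^{-R}\epsilon/3$ gives the upper bound.

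*Lower bound.* Take $U_l=X^{x_l}$ on one qubit. Then $\mathcal L^1_{FD}$ is the parity of $x_2,\dots,x_L$, which needs at least $(L-1)/2$ queries [20]. ∎

### E. Proof of Lemma 4

Expand functions in the monomials $\prod_{c,x}z_{c,x}^{\nu_{c,x}}$. Let $\mathsf N$ multiply such a monomial by $\sum_{c,x}h_c\nu_{c,x}$. Let $\mathsf P$ project onto the monomials with no negative exponent. These operators commute with each other, with every $\mathsf E_c$, and with the algorithm's own gates.

A nonfixed layer, or its inverse, has the form $I+\sum_{\alpha,\beta}A_{\alpha\beta}\xi_\alpha\xi_\beta^\dagger$. Here $|A_{\alpha\beta}|\le2$ and $|A_{12}|=|A_{21}|=|u_{12}|$. We have

$$[\mathsf N,\xi_\alpha\xi_\beta^\dagger]=(h(\xi_\alpha)-h(\xi_\beta))\,\xi_\alpha\xi_\beta^\dagger.$$

Thus $\|[\mathsf N,\mathcal O]\|\le2$. Since $\mathsf N\Phi_0=0$, it follows that $\|\mathsf N\Phi_t\|\le2t$.

Multiplication by $\xi_\alpha$ preserves the range of $\mathsf P$. For $f=\sum_x|x\rangle f_x$ in that range,

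$$(1-\mathsf P)\chi(z_c)^\dagger f=d^{-1/2}\sum_x(1-\mathsf P)\bar z_{c,x}f_x.$$

The summands are orthogonal, because the only negative exponent in summand $x$ is at $(c,x)$. The norm is therefore at most $\|f\|/\sqrt d$. Hence $\|(1-\mathsf P)\mathcal O\mathsf P\|\le8/\sqrt d$, and $\|(1-\mathsf P)\Phi_t\|\le8t/\sqrt d$.

The operator $\sum_ch_c(1-\mathsf E_c)$ is at most $\mathsf N$ on the range of $\mathsf P$, and at most $L^2$ everywhere. Its expectation is thus at most $2t+64L^2t^2/d\le3t$. ∎

### F. Proof of Theorem 2

*The circuit.* Let $B=\lfloor((L-1)/4)^{1/3}\rfloor$ and $m=B^2$, with $L$ large. Use $m$ data qubits, a tag register, a parity qubit, and two idle qubits. For independent Haar-random $G_{b,i}\in SU(2)$, put $\xi_0=|0\rangle$ and

$$\xi_b=\Big(\bigotimes_{i=1}^mG_{b,i}|0\rangle\Big)\otimes\chi(z_b)\otimes|b\bmod2\rangle\otimes|00\rangle,\qquad1\le b\le B.$$

Let $M_1$ act on the first data qubit, and $M_2$ on the first idle qubit.

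Block $b$ begins with $m$ layers $\exp(\alpha A_b)$, where $\alpha=\pi/(2m)$ and $A_b=\xi_b\xi_{b-1}^\dagger-\xi_{b-1}\xi_b^\dagger$. Together they take $\xi_{b-1}$ to $\xi_b$. The block then repeats three layers $m$ times: a cyclic shift of the data qubits, $M_1$, and $M_1$ again. After all blocks, pad with identities, and let layer $L$ swap the first data qubit with the second idle qubit. This is a tagged circuit with heights $h_b=mb$, and $p^L$ is uniform.

Each $a=\langle0|G_{b,i}^\dagger ZG_{b,i}|0\rangle$ is uniform on $[-1,1]$. At a known depth, the three lists have the entries

$$a,\qquad\ln\cosh(1-a),\qquad a^2.$$

For each of these, a fixed guess is within $1/20$ with probability at most $1/3$. This is immediate for $a$. For the second entry, use convexity and $\ln\cosh(2/3)>1/10$. For the third, use $\sqrt{1/10}<1/3$.

Put $\delta=1/25$, and suppose an algorithm makes $T\le\delta^3B^4$ calls. We show that its final state $\Phi=\Phi_T$ is almost independent of some $G_{b,i}$.

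*A derivative that vanishes on copies.* Let $D_{b,i}$ be the raising operator $J_+$ of the right regular representation in the variable $G=G_{b,i}$. It is the derivation given by $DG=G|0\rangle\langle1|$ and $DG^\dagger=-|0\rangle\langle1|G^\dagger$. In particular,

$$D(G|0\rangle)=0,\qquad D(\langle0|G^\dagger)=-\langle1|G^\dagger. \tag{7}$$

Let $\mathbf D_b$ be the column of the $m$ operators $D_{b,i}$, and put $\Delta_b=\mathbf D_b^*\mathbf D_b$. All operators below preserve the dense subspace of polynomials in the variables and their conjugates, on which we work.

Only the layers $U=\exp(\pm\alpha A)$ with $A\in\{A_b,A_{b+1}\}$ depend on the $G_{b,i}$. By (7), the entries of $[\mathbf D_b,A]$ are $\xi_{b-1}\xi_{b,i}^\dagger$ or $-\xi_{b+1}\xi_{b,i}^\dagger$, respectively. Here $\xi_{b,i}$ is $\xi_b$ with its $i$th factor replaced by $G_{b,i}|1\rangle$.

The $\xi_{b,i}$ are orthonormal, so this whole column has norm $1$. Hence $\|[\mathbf D_b,U]\|\le\alpha$. Applying this to $U^{-1}$ and taking adjoints gives $\|[\mathbf D_b^*,U]\|\le\alpha$.

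*Progress per call.* Put $\lambda=\delta B$, $S_b=(\lambda^2+\Delta_b)^{-1}$ and $\Gamma_b=1-\lambda^2S_b\ge0$. Then

$$[\Gamma_b,U]=\lambda^2S_b\big(\mathbf D_b^*[\mathbf D_b,U]+[\mathbf D_b^*,U]\mathbf D_b\big)S_b.$$

Since $\|\lambda^2S_b\|\le1$ and $\|\mathbf D_bS_b\|\le1/(2\lambda)$, this has norm at most $\alpha/\lambda$.

The operator $\Gamma_b$ commutes with the algorithm's gates and with projectors on the address register. A call therefore changes its expectation by at most $\alpha/\lambda$ times the probability of addressing a layer that depends on $\xi_b$. Each layer depends on at most two of the $\xi_b$. As $\Gamma_b\Phi_0=0$,

$$\sum_b\langle\Phi|\Gamma_b|\Phi\rangle\le2T\alpha/\lambda\le\pi\delta^2B.$$

Lemma 4 also gives $\sum_{b>B/2}\|(1-\mathsf E_b)\Phi\|^2\le6\delta^3B$. Some $b>B/2$ therefore satisfies

$$2\langle\Phi|\Gamma_b|\Phi\rangle+\|(1-\mathsf E_b)\Phi\|^2\le4\pi\delta^2+12\delta^3\le16\delta^2.$$

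Let $Q$ be the spectral projector onto $\Delta_b\le\lambda^2$. It commutes with $\mathsf E_b$, and $1-Q\le2\Gamma_b$. Hence $\tilde\Phi=Q\mathsf E_b\Phi$ is within $4\delta$ of $\Phi$.

*An unread qubit.* Replacing $G_{b,i}$ by $G_{b,i}e^{i\vartheta Z}$ multiplies $\xi_b$ by a phase, which can be absorbed into $z_b$. So $\mathsf E_b\Phi$ has $J_z=0$ in each variable $G_{b,i}$. The same holds for $\tilde\Phi$, since $Q$ commutes with each $J_z$.

On that subspace, $D_{b,i}^*D_{b,i}=J_-J_+$ has eigenvalues $j(j+1)$ for $j=0,1,2,\dots$. Its kernel consists of the functions independent of $G_{b,i}$. If $\mathsf E_{b,i}$ denotes averaging over $G_{b,i}$, then

$$2\sum_{i=1}^m\|(1-\mathsf E_{b,i})\tilde\Phi\|^2\le\langle\tilde\Phi|\Delta_b|\tilde\Phi\rangle\le\delta^2m.$$

For some $i$, the state $\Phi$ is thus within $5\delta$ of $\mathsf E_{b,i}\tilde\Phi$. That vector has norm at most $1$ and does not depend on $G_{b,i}$. Its component with a correct estimate of the corresponding entry has norm at most $\sqrt{1/3}$.

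The algorithm therefore gets this entry right with probability at most $(\sqrt{1/3}+5\delta)^2<2/3$. A correct algorithm must have $T>\delta^3B^4=\Omega(L^{4/3})$. ∎

### G. Proof of Theorem 3

*The circuit.* Let $n$ be the number of odd depths in $(L/2,L]$, and let $\mathcal M$ be a partial matching on them. Put $\psi_0=|0\rangle$ and

$$\psi_l=\chi(z_l)\otimes|l\bmod2\rangle,\qquad U_l=I-(\psi_l-\psi_{l-1})(\psi_l-\psi_{l-1})^\dagger.$$

The $z_l$ are independent, except that for each edge $e=\{i,j\}\in\mathcal M$ we set $z_j=\omega_ez_i$ with an independent uniform phase $\omega_e$. The layer $U_l$ swaps $\psi_{l-1}$ and $\psi_l$, and involves exactly one odd depth. This is a tagged circuit with heights $\min(l,L/2)$.

Matched depths have fidelity $1$. Every other pair of distinct depths has expected fidelity at most $1/d$. By Markov's inequality, the promise fails with probability at most $L^3/d=o(1)$. After $O(1)$ repetitions, a correct algorithm therefore outputs $\mathcal M$ with error probability at most $1/32$, for every $\mathcal M$. Let $T$ be its total number of calls. We may assume $T\le L^2$.

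*The progress measure.* Put $m=\lfloor n/4\rfloor$. Choose $\mathcal M$ uniformly among matchings with $m$ edges, and choose a uniform pair $e=\{i,j\}$ of unmatched depths among the $n$. Let $\Phi_t$ and $\Phi'_t$ be the algorithm's states for $\mathcal M$ and $\mathcal M\cup\{e\}$.

Let $\sigma$ denote the substitution $z_j=\omega_ez_i$. It is an isometry on functions independent of $z_j$, and also on functions independent of $z_i$. Define

$$S_e=\sigma(\mathsf E_i+\mathsf E_j-\mathsf E_i\mathsf E_j)=\sigma\mathsf E_j+\sigma\mathsf E_i(1-\mathsf E_j),\qquad W_t=\mathbb E_{\mathcal M,e}\langle\Phi'_t|S_e\Phi_t\rangle.$$

Then $\|S_e\|\le\sqrt2$ and $W_0=1$. The operator $S_e$ commutes with the algorithm's gates and output projectors. Splitting according to whether the output is $\mathcal M$ gives $|W_T|\le2\sqrt2\sqrt{1/32}=1/2$.

*Progress per call.* A layer that involves neither $i$ nor $j$ commutes with $S_e$. For a layer $U$ that involves $i$,

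$$S_eU-US_e=(\sigma\mathsf E_iU-U\sigma\mathsf E_i)(1-\mathsf E_j),$$

and the first factor has norm at most $2$. The same holds with $i$ and $j$ exchanged.

Let $\Pi_i$ project onto the addresses of the layers that involve $i$. These projectors are mutually orthogonal. Summing over both orientations of $e$,

$$|W_{t+1}-W_t|\le2\,\mathbb E\sum_{(i,j)}\|\Pi_i\Phi'_t\|\,\|\Pi_i(1-\mathsf E_j)\Phi_t\|.$$

Given $\mathcal M\cup\{e\}$, the edge $e$ is uniform among $m+1$ edges. Given $\mathcal M$, it is uniform among $\binom{n-2m}2$ pairs. Using Lemma 4 for the second sum, we obtain

$$\mathbb E\sum_{(i,j)}\|\Pi_i\Phi'_t\|^2\le\frac1{m+1},\qquad\mathbb E\sum_{(i,j)}\|\Pi_i(1-\mathsf E_j)\Phi_t\|^2\le\frac{6T/L}{\binom{n-2m}2}.$$

By the Cauchy–Schwarz inequality, each call changes $W_t$ by $O(\sqrt T/L^2)$. The total change is at least $1/2$, so $T^{3/2}=\Omega(L^2)$. Hence $T=\Omega(L^{4/3})$. ∎

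## References

[1] W. J. Yun, J. P. Kim, H. Baek, S. Jung, J. Park, M. Bennis, and J. Kim, "Quantum federated learning with entanglement controlled circuits and superposition coding," arXiv:2212.01732, 2022.

[2] J. Yu and T. S. Huang, "Universally slimmable networks and improved training techniques," in *Proc. ICCV*, 2019.

[3] W. J. Huggins, K. Wan, J. McClean, T. E. O'Brien, N. Wiebe, and R. Babbush, "Nearly optimal quantum algorithm for estimating multiple expectation values," arXiv:2111.09283, 2021.

[4] P. Sinha, "Dimension independent and computationally efficient shadow tomography," arXiv:2411.01420, 2024.

[5] A. Abbas *et al.*, "On quantum backpropagation, information reuse, and cheating measurement collapse," arXiv:2305.13362, 2023.

[6]  S. Aaronson, "Shadow tomography of quantum states," in *Proc. STOC*, 2018.

[7] F. G. Jeronimo, Q. Huang, and L. Liu, "Dimension-free polylogarithmic quantum shadow tomography," arXiv:2608.06345, 2026.

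[8] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, "Pretty good shadow tomography," arXiv:2610.06781, 2026.

[9] "The one and the many: Polynomial-time shadow tomography," arXiv:2612.32995, 2026.

[10] S. P. Jordan, E. Farhi, and P. W. Shor, "Error-correcting codes for adiabatic quantum computation," *Phys. Rev. A*, vol. 74, 2006.

[11] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inf. Comput.*, vol. 115, 1994.

[12] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. NeurIPS*, 2017.

[13] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss, "Approximate sparse recovery: Optimizing time and measurements," in *Proc. STOC*, 2010.

[14] C. Bădescu and R. O'Donnell, "Improved quantum data analysis," in *Proc. STOC*, 2021.

[15] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Mathematical Theory of Automata*, 1962.

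[16] M. Zhandry, "The space-time cost of purifying quantum computations," in *Proc. ITCS*, 2024.

[17] A. Ambainis, "Quantum lower bounds by quantum arguments," *J. Comput. Syst. Sci.*, vol. 64, 2002.

[18] A. Belovs, "Adversary lower bound for element distinctness," arXiv:1204.5074, 2012.

[19] G. H. Low and I. L. Chuang, "Hamiltonian simulation by qubitization," *Quantum*, vol. 3, 2019.

[20] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, "Quantum lower bounds by polynomials," *J. ACM*, vol. 48, 2001.
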